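# FPT Approximation Below Factor 3 for $k$-Median with Color Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

The known unified frameworks for constrained clustering in general metric spaces achieve, in FPT($k$) time, the ratios $3+\epsilon$ for $k$-median and $9+\epsilon$ for $k$-means. We improve both ratios for constraints that limit how many clients of each color a cluster may contain. Each client has one color, the number of colors is unbounded, and quotas belong to clusters rather than to individual facilities.

For upper quotas, which include chromatic clustering, and for exactly fair clustering, we obtain $2+1/e+\epsilon$ for $k$-median and $5+4/e+\epsilon$ for $k$-means. For simultaneous lower and upper quotas, we obtain $5/2+\epsilon$ and $7+\epsilon$. The algorithms are randomized, violate no constraint, and run in $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$ time. They sample the $k$ facilities independently, from distributions under which two clusters that compete for a client can cheaply exchange other clients.

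**Keywords and phrases** chromatic clustering, fair clustering, approximation algorithms, fixed-parameter tractability

## 1 Introduction

In the $k$-median problem, we open $k$ facilities in a metric space and connect each client to one of them so as to minimize the total distance. The $k$-means problem uses squared distances. Their approximability in FPT($k$) time is settled. Cohen-Addad et al. [9] obtained the ratios $1+2/e+\epsilon$ and $1+8/e+\epsilon$, and proved them tight under Gap-ETH. The first ratio was recently extended to matroid constraints on the set of open facilities [25].

Less is known when the constraints restrict the assignment of clients. A basic example is the *chromatic clustering* problem of Ding and Xu [12, 13], in which clients of the same color must lie in different clusters. Feng, Zhang, Huang, Xu, and Wang [15] introduced *reduced search spaces* and used them to obtain $3+\epsilon$ and $9+\epsilon$ for this and several other problems. Goyal, Jaiswal, and Kumar [17] obtained the same ratios for every constraint on the partition that admits an FPT assignment algorithm. (Their ratios become $2+\epsilon$ and $4+\epsilon$ if every client location is also a facility.) The factor 3 appears again for capacitated clustering [10, 11] and fair clustering [4].

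This raises the question of whether such constraints force the factor 3. Three obstacles arise when the number of colors is large.

- The algorithms of [15, 17] replace each optimal facility by a facility near a sampled client. Their analysis keeps the optimal partition and pays for two additional trips per client.
- The algorithm of [9] maximizes a submodular function that measures the savings over a default solution. Under color constraints, a client that moves to a better facility displaces another client. A saving may then require rotating clients through many clusters, all of which need suitable facilities. Submodularity no longer applies.
- The coresets of [4] grow linearly with the number of colors. A chromatic instance has at most $k$ clients of each color, so we cannot afford even one guess per color.

### 1.1 Our techniques and results

Let $\mathcal D$ and $\mathcal F$ be the clients and facilities, let $n=|\mathcal D\cup\mathcal F|$, and let $d$ be the metric. Distinct points may be at distance zero. Put $\Delta=d^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. Running times suppress factors polynomial in the bit length of the distances.

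An *assignment* is a matrix $B\in\{0,1\}^{\mathcal D\times[k]}$ with one 1 in each row. A constrained instance specifies a family $\mathcal A$ of feasible assignments and sets $\mathcal F_1,\dots,\mathcal F_k\subseteq\mathcal F$ of admissible facilities; usually $\mathcal F_t=\mathcal F$. A solution consists of distinct facilities $c_t\in\mathcal F_t$ and an assignment $B\in\mathcal A$. Its cost is $\sum_{j,t}B_{jt}\Delta(j,c_t)$, and $opt$ denotes the minimum cost.

We also use polytopes $\mathcal P_t\subseteq[0,1]^{\mathcal D}$, given explicitly with polynomial size, such that column $t$ of every $B\in\mathcal A$ lies in $\mathcal P_t$. In the applications, $\mathcal P_t$ expresses the quotas of cluster $t$.

A reduced search space [15] places each facility near the clients of one cluster. We need a search space that also controls the distances between the facilities of different clusters.

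▶ **Definition 1** ($\epsilon$-linked search space). *Let $q_t$ be a distribution on $\mathcal F_t$ for each $t\in[k]$, and draw $c_t\sim q_t$ independently. The tuple $(q_1,\dots,q_k)$ is an $\epsilon$-linked search space if there are fixed numbers $m_{jt}\ge0$, and vectors $A_t=(A_{jt})_{j\in\mathcal D}\in\mathcal P_t$ with $A_t$ a function of $c_t$, such that:*

- **(L1)** *the matrix $x=\mathbf E[A]$ lies in $\mathrm{conv}(\mathcal A)$;*
- **(L2)** $\mathbf E\sum_{j,t}A_{jt}\max\{d(j,c_t),m_{jt}\}^z\le(1+\epsilon)\,opt$;
- **(L3)** *with probability at least $1-\epsilon/4$,*
$$d(i,c_t)\le m_{is}+m_{js}+m_{jt}\qquad\text{for all } i,j\in\mathcal D\text{ and }s,t\in[k].\tag{1}$$

We think of $A_t$ as the clients *requested* by $c_t$. Inequality (1) resembles the three-hop bound used in facility location [8]. Here it holds simultaneously for all sampled facilities, including those that request neither $i$ nor $j$.

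To see its use, consider chromatic $k$-median with exactly $k$ clients of each color. Suppose that $d(j,c_t)=m_{jt}=1$ whenever $A_{jt}>0$. By (1), the fractional assignment $x$ costs at most 3 per client.

Now let $c_s$ request a client $j$ that $x$ assigns to cluster $t$. Moving $j$ to $s$ lowers its charge from 3 to 1, but overloads $s$. To compensate, $s$ hands to $t$ a client $i$ of the same color that $x$ assigns to $s$. By (1), this client still costs at most 3, so the displacement ends after one step.

We reserve half of $x$ for taking clients and half for handing them over. In expectation, requests cover at least a $1-1/e$ fraction of the clients. The resulting cost per client is at most $3-\frac12\cdot2(1-1/e)=2+1/e$.

Section 2 constructs linked search spaces for every family $\mathcal A$ over which linear functions can be optimized. Section 3 carries out the exchange for arbitrary distances and quotas. Table 1 and the following paragraphs give the results. Throughout, $\mathcal D$ is partitioned into color classes $\mathcal D^g$.

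1. **Upper quotas.** Cluster $t$ may contain at most $U_{tg}$ clients of color $g$. Chromatic clustering is the case $U_{tg}=1$. Other cases are uniform capacities, prescribed color counts, and the group constraints studied for facility location in [16]. We obtain $2+1/e+\epsilon$ and $5+4/e+\epsilon$ (Theorem 13).
2. **Lower and upper quotas.** Cluster $t$ must also contain at least $L_{tg}$ clients of color $g$. This includes strongly private clustering [23]. We obtain $5/2+\epsilon$ and $7+\epsilon$ (Theorem 14).
3. **Exact fairness.** Every nonempty cluster must have the same color proportions as $\mathcal D$, and the cluster sizes are free [6, 7]. We obtain $2+1/e+\epsilon$ and $5+4/e+\epsilon$ (Theorem 15).

**Table 1** Ratios in FPT($k$) time for general facility sets, omitting the additive $\epsilon$.

| Constraint | $k$-median | $k$-means | Ref. |
|---|---|---|---|
| Chromatic | $3$ | $9$ | [15, 17] |
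| Color quotas; exact fairness | $3$ | $9$ | via [17] |
| Upper quotas, including chromatic | $2+1/e<2.368$ | $5+4/e<6.472$ | Theorem 13 |
| Lower and upper quotas | $2.5$ | $7$ | Theorem 14 |
| Exact fairness | $2+1/e$ | $5+4/e$ | Theorem 15 |
| Gap-ETH lower bound for all of these | $1+2/e$ | $1+8/e$ | [9] |

To our knowledge, these are the first FPT ratios below 3 and 9 for these problems with general facility sets. Theorems 13 and 15 close exactly half of the gap to the lower bounds. We do not know whether they are tight. Our dependence on $k$ and $\epsilon$ is worse than that of [15], and we do not treat overlapping colors or arbitrary facility-dependent quotas.

## 2 A linked search space for constrained clustering

In this section the instance is feasible, the sets $\mathcal F_t$ are pairwise disjoint, and $opt>0$. Section 3 removes the last two assumptions. We are given an *assignment oracle* that minimizes any rational linear function over $\mathcal A$.

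We use the inequality $(\log n)^a\le a^{O(a)}n$ for $a\ge2$, and the following theorem of Grötschel, Lovász, and Schrijver [18].

▶ **Lemma 2.** *For a rational polytope, linear optimization and separation reduce to each other in time polynomial in the dimension, the input size, and a given bound on the encoding length of each defining inequality.*

Assume that $1/\epsilon\ge2$ is an integer, and set
$$\eta=\frac{\epsilon^2}{32k^2},\qquad \zeta=\frac{\epsilon^2\eta^8}{8},\qquad K=\Big\lceil\log_{1+\epsilon}\frac4\epsilon\Big\rceil+2,\qquad \ell=\Big\lceil\frac{kK}{\epsilon\zeta^2}\Big\rceil .$$

**Anchors and profiles.** Compute a $C$-approximate solution to the unconstrained problem, for an absolute constant $C$ [3, 19]. Let $\mathcal H$ consist of its facilities and one arbitrary facility from each $\mathcal F_t$. We call these at most $2k$ points *anchors*. Fix an optimal solution with facilities $c^*_t$ in which every empty cluster uses an anchor.

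Guess the largest client-to-facility distance $M>0$ used by this solution, so that $M^z\le opt\le nM^z$. Define
$$\delta_j=d(j,\mathcal H)+\frac Mn,\qquad S=\sum_{j\in\mathcal D}\delta_j^z=O(opt),\qquad \mu(j)=\frac{\delta_j^z}{S}.$$
The distribution $\mu$ is a smoothed form of $D^z$-sampling [2].

Every $c_t^*$ is within distance $\Lambda=(C+1)nM$ of an anchor. The *profile* of a facility $c$ within distance $\Lambda$ of an anchor is the vector
$$\big(\lfloor\log_{1+\epsilon}(d(h,c)+M/n)\rfloor\big)_{h\in\mathcal H}.$$
Guess the profile of each $c^*_t$, and let $\mathcal Q_t$ be the set of facilities in $\mathcal F_t$ with that profile. Let $\tilde d(j,c)$ be the smallest integer power of $1+\epsilon$ that is at least $d(j,c)+\epsilon\delta_j$.

**Queries.** Draw a multiset $\mathcal T$ of $\lceil8\eta^{-6}\ln n\rceil$ independent samples from $\mu$. A *query* is a pair $(h,t)\in\mathcal T\times[k]$. Its possible *answers* are the values of $\tilde d(h,\cdot)$ on $\mathcal Q_t$.

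A *node* $\nu$ is a sequence of at most $\ell$ queries with answers. The root is the empty sequence. A facility $c\in\mathcal Q_t$ is *consistent* with $\nu$ if every query of the form $(h,t)$ in $\nu$ has answer $\tilde d(h,c)$.

**The linear program.** Each node $\nu$ has a vector $v^\nu=(\lambda^\nu,y^\nu,X^\nu)$ of nonnegative variables satisfying
$$\sum_{c\in\mathcal Q_t}y^\nu_{tc}=\lambda^\nu,\qquad (X^\nu_{jtc})_{j}\in y^\nu_{tc}\,\mathcal P_t,\qquad \Big(\sum_{c\in\mathcal Q_t}X^\nu_{jtc}\Big)_{j,t}\in\lambda^\nu\,\mathrm{conv}(\mathcal A).\tag{2}$$
The first two conditions range over all $t\in[k]$ and $c\in\mathcal Q_t$. We require $y^\nu_{tc}=0$ if $c$ is inconsistent with $\nu$, and $\lambda^{\mathrm{root}}=1$. For every node of length less than $\ell$ and every query $(h,t)$, we require
$$v^\nu=\sum_{\text{answers }a}v^{\nu,((h,t),a)}.\tag{3}$$
The objective is to minimize $\mathrm{cost}(v^{\mathrm{root}})$, where $\mathrm{cost}(v)=\sum_{j,t,c}X_{jtc}\Delta(j,c)$.

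**Algorithm 1** Construct a linked search space.

```
compute the anchors;
for each guess of M and of the k profiles do
    draw the sample T;
    solve the linear program, skipping the guess if it is infeasible;
    for each node ν with λ^ν > 0 do
        add to the list the tuple given by q_t(c) = y^ν_{tc} / λ^ν;
return the list.
```

### 2.1 A general idea

Suppose that a noticeable fraction of the clients have a noticeable chance of being close to $c_s$, and likewise to $c_t$. Since the facilities are independent, the expected fraction of clients close to both is also noticeable. If this fraction is concentrated, then $c_s$ and $c_t$ almost always have a common nearby client. This bounds $d(c_s,c_t)$ and leads to (1).

Concentration can fail when the distances from a random facility to different clients are correlated. We reduce these correlations by conditioning, following the idea of Barak, Raghavendra, and Steurer [5] and Raghavendra and Tan [22]. Constraint (3), a lift in the style of Sherali and Adams [24], makes the conditioning possible.

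Conditioning on the identities of facilities would take $n^{\Omega(\ell)}$ time. We condition only on rounded distances to the sampled clients. Their number is logarithmic in $n$, so $\mathrm{poly}(k/\epsilon)$ rounds take FPT time.

▶ **Theorem 3.** *Consider a feasible instance with disjoint sets $\mathcal F_t$, with $opt>0$, and with an assignment oracle. Algorithm 1 uses $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$ time and oracle calls. With probability at least $1/2$, its list contains an $O(\epsilon)$-linked search space.*

### 2.2 Proof of Theorem 3

We begin with the effect of fixing the profiles.

▶ **Lemma 4.** *For every client $j$ and all $c,c'\in\mathcal Q_t$, we have $d(j,c')\le(1+\epsilon)d(j,c)+3\delta_j$. Moreover, $\tilde d(j,\cdot)$ takes at most $K$ values on $\mathcal Q_t$.*

**Proof.** Let $h$ be the anchor nearest to $j$. Equality of the profiles gives $d(h,c')\le(1+\epsilon)d(h,c)+\epsilon M/n$. Applying the triangle inequality twice,
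$$d(j,c')\le(1+\epsilon)d(j,c)+(2+\epsilon)d(j,h)+\epsilon M/n\le(1+\epsilon)d(j,c)+3\delta_j.$$
Hence $d(j,c')+\epsilon\delta_j\le\frac4\epsilon(d(j,c)+\epsilon\delta_j)$, which gives the second claim. ◀

We can now bound the running time. There are at most $n^2$ choices of $M$. If $c$ is within distance $\Lambda$ of an anchor $h'$, then $d(h,c)$ is within $\Lambda$ of $d(h,h')$ for every anchor $h$. Given $h'$, each coordinate of the profile therefore has $O(\epsilon^{-1}\log n)$ possible values. In total there are $(k\epsilon^{-1}\log n)^{O(k^2)}$ guesses of the profiles.

By Lemma 4, there are at most $(\ell+1)(|\mathcal T|kK)^\ell$ nodes. Both this number and the number of guesses are at most $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$.

Only the last constraint in (2) is implicit. If $\lambda^\nu=0$, it follows from the explicit constraints. Otherwise we divide by $\lambda^\nu$, separate over $\mathrm{conv}(\mathcal A)$ using Lemma 2 and the oracle, and homogenize the resulting inequality. A second use of Lemma 2 solves the program within the claimed time.

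From now on the guesses are correct. The program then has value at most $opt$: place the optimal solution, with $\lambda^\nu=1$, at every node consistent with all the $c_t^*$, and place zero at the other nodes.

Each pair $c,c'\in\mathcal F$ defines at most $n$ nonempty sets of the form $\{j:\tilde d(j,c)+\tilde d(j,c')\le\theta\}$. By Hoeffding's inequality, the frequency of such a set in $\mathcal T$ falls short of its measure by more than $\eta^3/2$ with probability at most $e^{-|\mathcal T|\eta^6/2}\le n^{-4}$. Thus, with probability at least $1/2$, all $c,c',\theta$ satisfy
$$\Pr_{h\in\mathcal T}\big[\tilde d(h,c)+\tilde d(h,c')\le\theta\big]\ \ge\ \Pr_{j\sim\mu}\big[\tilde d(j,c)+\tilde d(j,c')\le\theta\big]-\frac{\eta^3}2.\tag{4}$$
We assume (4) below.

For $h\in\mathcal T$ and $r>0$, let $I_{h,r}(c)$ indicate the event $\tilde d(h,c)\le r$. Call a node with $\lambda^\nu>0$ *settled* if its distributions satisfy
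$$\mathbf E_{h,h'\in\mathcal T}\big|\mathrm{Cov}_{q_t}(I_{h,r},I_{h',r})\big|\le\zeta\qquad\text{for all }t\in[k]\text{ and }r>0.\tag{5}$$
Here $h$ and $h'$ are independent and uniform. It suffices to check (5) when $r$ is an integer power of $1+\epsilon$.

▶ **Lemma 5.** *Some settled node $\nu$ has $\mathrm{cost}(v^\nu/\lambda^\nu)\le(1+\epsilon)\,opt$.*

**Proof.** Consider the following walk from the root, which stops at a settled node or after $\ell$ steps. At an unsettled node, there are $t$, a power $r$ of $1+\epsilon$, and $h\in\mathcal T$ such that
$$\mathbf E_{h'}|\mathrm{Cov}_{q_t}(I_{h,r},I_{h',r})|>\zeta.$$
Ask the query $(h,t)$, and move to each resulting child $\nu'$ with probability $\lambda^{\nu'}/\lambda^\nu$. A child with $\lambda^{\nu'}=0$ has $v^{\nu'}=0$. Hence (3) shows that $v^\nu/\lambda^\nu$ is a martingale along the walk.

Define
$$\Psi=\sum_{s\in[k]}\mathbf E_{h'\in\mathcal T}\sum_{r'}\mathrm{Var}_{q_s}(I_{h',r'}),$$
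where $r'$ ranges over the integer powers of $1+\epsilon$. Lemma 4 gives $0\le\Psi\le kK/4$. Variance is concave in the distribution, so no term increases in expectation.

For the queried cluster $t$, consistency and (3) imply that the step draws the answer $\tilde d(h,c)$ with $c\sim q_t$, and then conditions $q_t$ on that answer. The expected decrease of $\mathrm{Var}_{q_t}(I_{h',r})$ is therefore
$$\mathrm{Var}\big(\mathbf E[I_{h',r}\mid\text{answer}]\big)\ \ge\ 4\,\mathrm{Cov}(I_{h,r},I_{h',r})^2.$$
The inequality follows from Cauchy–Schwarz, since $I_{h,r}$ is a function of the answer and has variance at most $1/4$. Averaging over $h'$, each step decreases $\Psi$ by at least $4\zeta^2$ in expectation.

The expected number of steps is thus at most $kK/(16\zeta^2)$. By Markov's inequality, the walk ends at a settled node with probability at least $1-\epsilon/16$. The final normalized cost is nonnegative and has expectation at most $opt$. Some settled node therefore has normalized cost at most $opt/(1-\epsilon/16)\le(1+\epsilon)\,opt$. ◀

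Fix such a node, and normalize its variables so that $\lambda=1$ and $y_{tc}=q_t(c)$. Put $A_{jt}=X_{jtc_t}/q_t(c_t)$. By (2), we have $A_t\in\mathcal P_t$, and (L1) holds.

For $s,t\in[k]$, possibly equal, draw $j\sim\mu$, $c\sim q_s$, and $c'\sim q_t$ independently. Let $\theta_{st}$ be the least number such that
$$\Pr\big[\tilde d(j,c)+\tilde d(j,c')\le\theta_{st}\big]\ge\eta^3.$$
The next lemma turns this small probability of a short connection into a high probability.

▶ **Lemma 6.** *For independent $c\sim q_s$ and $c'\sim q_t$, we have $\Pr[d(c,c')>(1+\epsilon)\theta_{st}]\le\eta^2$.*

**Proof.** Write $\theta=\theta_{st}$. By (4), a uniform $h\in\mathcal T$ satisfies $\tilde d(h,c)+\tilde d(h,c')\le\theta$ with probability at least $\eta^3/2$, taken over $h,c,c'$.

Split this event according to the integer $u\in[1/\epsilon]$ with $(u-1)\epsilon\theta<\tilde d(h,c)\le u\epsilon\theta$. Choose the most likely $u$, and put $r=u\epsilon\theta$ and $r'=\theta-(u-1)\epsilon\theta$. Then
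$$Z=\mathbf E_{h\in\mathcal T}\big[I_{h,r}(c)\,I_{h,r'}(c')\big]$$
has expectation at least $\epsilon\eta^3/2$.

Write $I_h=I_{h,r}(c)$ and $J_h=I_{h,r'}(c')$. Independence of $c$ and $c'$ gives
$$\begin{aligned}\mathrm{Var}(Z)&=\mathbf E_{h,h'}\Big[\mathbf E[I_hI_{h'}]\,\mathbf E[J_hJ_{h'}]-\mathbf E[I_h]\,\mathbf E[I_{h'}]\,\mathbf E[J_h]\,\mathbf E[J_{h'}]\Big]\\&\le\mathbf E_{h,h'}\Big[|\mathrm{Cov}(I_h,I_{h'})|+|\mathrm{Cov}(J_h,J_{h'})|\Big]\le2\zeta,\end{aligned}$$
where we used that all factors lie in $[0,1]$, and then (5). Chebyshev's inequality yields $\Pr[Z=0]\le8\zeta/(\epsilon^2\eta^6)=\eta^2$. If $Z>0$, some sampled client certifies $d(c,c')\le r+r'=(1+\epsilon)\theta$. ◀

It remains to define $m_{jt}$. Let $b_{jt}$ be the least number with $\Pr_{c\sim q_t}[\tilde d(j,c)\le b_{jt}]\ge\eta$. Call $j$ *exceptional* if $b_{js}+b_{jt}<\theta_{st}$ for some $s,t$.

For such a client and pair, $\tilde d(j,c)+\tilde d(j,c')<\theta_{st}$ holds with probability at least $\eta^2$ over $c\sim q_s$ and $c'\sim q_t$. For $j\sim\mu$, this event has probability less than $\eta^3$, by the minimality of $\theta_{st}$. Summing over the pairs $(s,t)$ gives
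$$\mu(\{j:j\text{ is exceptional}\})\le k^2\eta.\tag{6}$$
Define
$$m_{jt}=\begin{cases}\max_{c\in\mathcal Q_t}d(j,c)&\text{if }j\text{ is exceptional},\\(1+\epsilon)b_{jt}&\text{otherwise}.\end{cases}$$

▶ **Lemma 7.** *Property (L3) holds.*

**Proof.** Apply Lemma 6, Markov's inequality, and a union bound. With probability at least $1-k^2\eta\ge1-\epsilon/4$, the sampled facilities satisfy
$$\Pr_{c\sim q_s}\big[d(c,c_t)>(1+\epsilon)\theta_{st}\big]<\eta\qquad\text{for all }s,t.$$
Assume this, and fix $i,j,s,t$. The event $\tilde d(i,c)\le b_{is}$ has probability at least $\eta$ under $q_s$. Hence some $c\in\mathcal Q_s$ satisfies both this event and $d(c,c_t)\le(1+\epsilon)\theta_{st}$. Whether or not $i$ is exceptional, we have $d(i,c)\le m_{is}$.

If $j$ is not exceptional, then $d(c,c_t)\le(1+\epsilon)(b_{js}+b_{jt})=m_{js}+m_{jt}$. If $j$ is exceptional, then $d(c,c_t)\le d(j,c)+d(j,c_t)\le m_{js}+m_{jt}$. The triangle inequality gives (1) in both cases. ◀

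▶ **Lemma 8.** *Property (L2) holds with $O(\epsilon)$ in place of $\epsilon$.*

**Proof.** Call a triple $(j,t,c)$ *regular* if $j$ is not exceptional and $\tilde d(j,c)\ge b_{jt}$. A regular triple satisfies $m_{jt}\le(1+\epsilon)^2(d(j,c)+\epsilon\delta_j)$. By Lemma 4, every triple satisfies
$$m_{jt}\le(1+\epsilon)\max_{c'\in\mathcal Q_t}\tilde d(j,c')\le(1+\epsilon)^3(d(j,c)+4\delta_j).$$
Put $\xi_{jtc}=\epsilon\delta_j$ for regular triples and $\xi_{jtc}=4\delta_j$ for the others. Then
$$\max\{d(j,c),m_{jt}\}\le(1+\epsilon)^3(d(j,c)+\xi_{jtc}).$$

By (2), we have $\sum_{t,c}X_{jtc}=1$ and $X_{jtc}\le q_t(c)$. By the minimality of $b_{jt}$, the irregular triples of a non-exceptional client have total $X$-weight at most $k\eta$. Together with (6), this gives
$$\sum_{j,t,c}X_{jtc}\,\xi_{jtc}^z\le\epsilon^zS+4^z(k^2\eta+k\eta)S\le2\epsilon^zS.$$
The left side of (L2) equals $\sum_{j,t,c}X_{jtc}\max\{d(j,c),m_{jt}\}^z$. By Minkowski's inequality and Lemma 5, its $z$-th root is at most
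$$(1+\epsilon)^3\Big(\big((1+\epsilon)\,opt\big)^{1/z}+2\epsilon S^{1/z}\Big)=(1+O(\epsilon))\,opt^{1/z}.$$
This proves the lemma. ◀

All three properties hold, which proves Theorem 3. After rescaling $\epsilon$, we may assume that the list contains an $\epsilon$-linked search space.

## 3 The selection algorithms

All our applications use the following procedure. Its first step is color coding [1], used as in [10, 15] to keep the facilities distinct.

**Algorithm 2** Select the facilities.

```
repeat O(k^k) times
    give each facility a uniformly random label in [k];
    temporarily restrict each F_t to its facilities with label t;
    run Algorithm 1, unless some F_t is empty;
    for each tuple (q_1, ..., q_k) in the list, repeat O(1/ε) times
        draw c_t from q_t independently for t = 1, ..., k;
        call the oracle for a cheapest assignment to c_1, ..., c_k;
return the cheapest solution found.
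```

A labeling preserves a fixed optimal solution with probability $k^{-k}$.

If $opt=0$, the clients occupy at most $k$ locations. To cover this case, whenever there are at most $k$ client locations we also do the following for each labeling. We try every way of giving each cluster a location or declaring it empty. We choose any admissible facility at that location, or any admissible facility for an empty cluster, and call the oracle. This finds a solution of cost zero whenever the labeling preserves one. We therefore assume $opt>0$.

Everything below is used only in the analysis. Fix an $\epsilon$-linked search space and define
$$\kappa=3^{z-1},\qquad p_{jt}=m_{jt}^z,\qquad P_{jt}=\max\{\Delta(j,c_t),p_{jt}\},$$
$$\pi_j=\min_tp_{jt},\qquad V_j=\sum_t\mathbf E[A_{jt}P_{jt}].$$
By (L1) and (L2),
$$\pi_j\le\sum_tx_{jt}p_{jt}\le V_j,\qquad\sum_jV_j\le(1+\epsilon)\,opt.\tag{7}$$
By convexity, (1) implies
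$$\Delta(i,c_t)\le\kappa\,(p_{is}+p_{js}+p_{jt})\qquad\text{for all }i,j,s,t.\tag{8}$$

▶ **Lemma 9.** *Suppose that for every $\epsilon$-linked search space there are a random $Y\in\mathrm{conv}(\mathcal A)$ and a random number $\Gamma\ge0$ such that $Y$ costs at most $\Gamma$ whenever (1) holds, and $\mathbf E[\Gamma]\le\rho\sum_jV_j$. Then Algorithm 2 returns a $\rho(1+\epsilon)^2$-approximation with constant probability.*

**Proof.** By (7) and Markov's inequality, $\Gamma\le\rho(1+\epsilon)^2opt$ with probability at least $\epsilon/2$. By (L3), this event and (1) hold together with probability at least $\epsilon/4$. The oracle returns an assignment that costs no more than $Y$. The claim follows from Theorem 3 and the repetitions in Algorithm 2. ◀

Several facilities may request the same client. We divide the client among them by fair contention resolution [14]. The formula below is a fractional form of the scheme of Lee and Singla [20].

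▶ **Lemma 10.** *Let $Z_1,\dots,Z_k\in[0,1]$ be independent, and let $r=\sum_t\mathbf E[Z_t]$. There are $\omega_1,\dots,\omega_k\in[0,1]$, with $\omega_t$ a function of $(Z_s)_{s\ne t}$, such that $\sum_t\omega_tZ_t\le1$ always holds and $\mathbf E[\omega_t]=\int_0^1e^{-r\tau}\,\mathrm d\tau$.*

**Proof.** Put $r_t=\mathbf E[Z_t]$ and $G_t(\tau)=\int_0^\tau e^{-r_tu}\,\mathrm du$, which lies in $[0,1]$ for $\tau\in[0,1]$. Define
$$\omega_t=\int_0^1e^{-r_t\tau}\prod_{s\ne t}\big(1-Z_sG_s(\tau)\big)\,\mathrm d\tau.$$
By the product rule, $\sum_t\omega_tZ_t=1-\prod_s(1-Z_sG_s(1))\le1$. The expectation follows from independence and $\mathbf E[1-Z_sG_s(\tau)]=e^{-r_s\tau}$. ◀

We now describe the exchange in a form that covers all three applications. Each cluster is split into one or more *parts*, denoted by $\alpha$ and $\beta$. A part uses the facility of its cluster and inherits the values $p$ and $P$. For a vector $v$ indexed by clients, write $v(\mathcal D^g)=\sum_{j\in\mathcal D^g}v_j$.

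An *exchange* consists of the following nonnegative random data.

- Requests $A_{j\alpha}$, which sum to $A_{jt}$ over the parts of cluster $t$.
- A baseline $B_{j\alpha}$ with $\sum_\alpha B_{j\alpha}=1$ and $\mathbf E[B_{j\alpha}]=\mathbf E[A_{j\alpha}]=:x_{j\alpha}$.
- Sizes $W_{\alpha g}\ge B_\alpha(\mathcal D^g)$.
- Transfers $a_{j\alpha\beta}$, giving the amount of client $j$ that part $\alpha$ takes from part $\beta$. We allow $\alpha=\beta$.

With $a_{j\alpha}=\sum_\beta a_{j\alpha\beta}$, the transfers must satisfy
$$\sum_\alpha a_{j\alpha\beta}\le B_{j\beta},\qquad a_{j\alpha}\le A_{j\alpha},\qquad\sum_{j\in\mathcal D^g}a_{j\alpha}\le W_{\alpha g}.\tag{9}$$
Put $\sigma_{\alpha g}=B_\alpha(\mathcal D^g)/W_{\alpha g}\in[0,1]$. If $W_{\alpha g}=0$, put $\sigma_{\alpha g}=1$; such a part takes no client of color $g$.

We form two fractional assignments, each starting from its own copy of $B$.

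- In $Y'$, move an amount $a_{j\alpha\beta}$ of client $j$ from $\beta$ to $\alpha$.
- In $Y''$, for each positive $a_{j\alpha\beta}$ and each client $i$ of the same color $g$ as $j$, move an amount $a_{j\alpha\beta}B_{i\alpha}/W_{\alpha g}$ of client $i$ from $\alpha$ to $\beta$.

By the first and third conditions in (9), neither construction removes more than the baseline provides. Let $Y=(Y'+Y'')/2$. Merging the parts of each cluster turns $Y$ into a fractional assignment to the clusters.

▶ **Lemma 11.** *Fix a color $g$, and let $f_{\alpha\beta}=\sum_{j\in\mathcal D^g}a_{j\alpha\beta}$. Then*
$$2Y_\alpha(\mathcal D^g)=2B_\alpha(\mathcal D^g)+(1-\sigma_{\alpha g})\sum_\beta f_{\alpha\beta}-\sum_\beta(1-\sigma_{\beta g})f_{\beta\alpha}.$$
*In particular, $Y_\alpha(\mathcal D^g)\le W_{\alpha g}$.*

**Proof.** In $Y'$, part $\alpha$ gains $\sum_\beta f_{\alpha\beta}$ and loses $\sum_\beta f_{\beta\alpha}$. In $Y''$, it loses $\sigma_{\alpha g}\sum_\beta f_{\alpha\beta}$ and gains $\sum_\beta\sigma_{\beta g}f_{\beta\alpha}$. Adding these gives the identity. By (9), its right side is at most
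$$2\sigma_{\alpha g}W_{\alpha g}+(1-\sigma_{\alpha g})W_{\alpha g}\le2W_{\alpha g}.$$
This proves the lemma. ◀

▶ **Lemma 12.** *For every exchange, there is a random $\Gamma\ge0$ such that $Y$ costs at most $\Gamma$ whenever (1) holds, and*
$$2\,\mathbf E[\Gamma]\le\sum_j\Big(4\kappa V_j+2\kappa\pi_j+\sum_\alpha\mathbf E\big[a_{j\alpha}(P_{j\alpha}-3\kappa\pi_j)\big]\Big).\tag{10}$$

**Proof.** We give each unit of assigned mass a nonnegative charge that bounds its cost whenever (1) holds.

In $Y'$, mass of $j$ taken by $\alpha$ is charged $P_{j\alpha}$. Mass of $j$ that stays in $\beta$ is charged $\kappa(p_{j\beta}+2\pi_j)$. This is valid by (8), with $i=j$ and with $s$ attaining $\pi_j$. The total charge $\Gamma'$ satisfies
$$\mathbf E[\Gamma']=\kappa\sum_{j,\beta}x_{j\beta}(p_{j\beta}+2\pi_j)+\mathbf E\sum_{j,\alpha,\beta}a_{j\alpha\beta}\big(P_{j\alpha}-\kappa p_{j\beta}-2\kappa\pi_j\big).\tag{11}$$

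In $Y''$, mass of $i$ sent from $\alpha$ to $\beta$ because of $a_{j\alpha\beta}$ is charged $\kappa(p_{i\alpha}+p_{j\alpha}+p_{j\beta})$. Mass of $i$ that stays in $\alpha$ is charged $\kappa(p_{i\alpha}+2\pi'_\alpha)$, where $\pi'_\alpha=\min_jp_{j\alpha}$. Both charges are valid by (8), the second with $s=t$.

Write $\sigma_{\alpha j}$ for $\sigma_{\alpha g}$ when $j\in\mathcal D^g$. The transfer $a_{j\alpha\beta}$ causes a total mass $\sigma_{\alpha j}a_{j\alpha\beta}$ to be sent. Hence the total charge $\Gamma''$ satisfies
$$\frac{\Gamma''}\kappa=\sum_{i,\alpha}B_{i\alpha}p_{i\alpha}+\sum_{j,\alpha,\beta}\sigma_{\alpha j}a_{j\alpha\beta}(p_{j\alpha}+p_{j\beta})+\sum_{j,\alpha}2\pi'_\alpha\big(B_{j\alpha}-\sigma_{\alpha j}a_{j\alpha}\big).$$
The second condition in (9) gives $\mathbf E[B_{j\alpha}-\sigma_{\alpha j}a_{j\alpha}]\ge0$. After taking expectations, we may therefore replace $\pi'_\alpha$ by $p_{j\alpha}$ to obtain
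$$\mathbf E[\Gamma'']\le3\kappa\sum_{j,\alpha}x_{j\alpha}p_{j\alpha}+\kappa\,\mathbf E\sum_{j,\alpha,\beta}\sigma_{\alpha j}a_{j\alpha\beta}(p_{j\beta}-p_{j\alpha}).\tag{12}$$

In the sum of (11) and (12), the coefficient of $a_{j\alpha\beta}$ is
$$P_{j\alpha}-2\kappa\pi_j-\kappa\big((1-\sigma_{\alpha j})p_{j\beta}+\sigma_{\alpha j}p_{j\alpha}\big)\le P_{j\alpha}-3\kappa\pi_j.$$
By (7), the remaining terms are at most $\sum_j(4\kappa V_j+2\kappa\pi_j)$. Take $\Gamma=(\Gamma'+\Gamma'')/2$. ◀

### 3.1 Chromatic clustering and upper quotas

Let $\mathcal A$ consist of the assignments with $B_t(\mathcal D^g)\le U_{tg}$, for given integers $U_{tg}\ge0$. Let
$$\mathcal P_t=\{v\in[0,1]^{\mathcal D}:v(\mathcal D^g)\le U_{tg}\text{ for all }g\}.$$
The assignment oracle is a minimum-cost flow computation. By flow integrality, every fractional assignment that obeys the quotas lies in $\mathrm{conv}(\mathcal A)$.

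Use one part per cluster, with $B=x$ and $W_{tg}=U_{tg}$. For each client $j$, apply Lemma 10 to $(A_{jt})_{t\in[k]}$, whose expectations sum to 1. This gives numbers $\omega_{jt}$, where $\omega_{jt}$ is independent of $c_t$ and has expectation $\gamma=1-1/e$. Set
$$a_{jst}=\omega_{js}A_{js}x_{jt}.$$
The first condition in (9) follows from Lemma 10, the second from $\omega_{js}\le1$, and the third from $A_s\in\mathcal P_s$. By Lemma 11, $Y$ obeys all quotas.

Independence gives
$$\sum_s\mathbf E[a_{js}(P_{js}-3\kappa\pi_j)]=\gamma(V_j-3\kappa\pi_j).$$
Since $\gamma\le2/3$ and $\pi_j\le V_j$, the term of client $j$ in (10) is
$$(4\kappa+\gamma)V_j+\kappa(2-3\gamma)\pi_j\le\big(6\kappa-\gamma(3\kappa-1)\big)V_j.$$
Lemma 9 therefore applies with
$$\rho=3\kappa-\frac{\gamma(3\kappa-1)}2.\tag{13}$$
This equals $3-\gamma$ for $k$-median and $9-4\gamma$ for $k$-means. Rescaling $\epsilon$ gives the following.

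▶ **Theorem 13.** *For clustering with upper quotas $U_{tg}$ on any number of disjoint colors, and in particular for chromatic clustering, there is a randomized algorithm running in $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$ time with the following guarantee. On a feasible instance, with constant probability, it returns a feasible $(2+1/e+\epsilon)$-approximation for $k$-median, or a feasible $(5+4/e+\epsilon)$-approximation for $k$-means.*

### 3.2 Lower and upper quotas

Now $\mathcal A$ and $\mathcal P_t$ also impose integer lower quotas $0\le L_{tg}\le U_{tg}$. The oracle and the integrality statement again follow from network flows.

Split cluster $t$ into a *firm* part $(t,0)$, which meets the lower quotas, and a *loose* part $(t,1)$. For $j\in\mathcal D^g$, put
$$A_{j,(t,0)}=\frac{L_{tg}}{A_t(\mathcal D^g)}A_{jt},\qquad A_{j,(t,1)}=A_{jt}-A_{j,(t,0)},$$
with $0/0=0$. Let $B_{j\alpha}=x_{j\alpha}=\mathbf E[A_{j\alpha}]$. The sizes are $L_{tg}$ for the firm part and $U_{tg}-L_{tg}$ for the loose part.

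In each color, a firm part always requests exactly its size, and a loose part requests at most its size. In particular, $\sigma_{\alpha g}=1$ for every firm part.

Let $\omega_{jt}$ be as in Section 3.1. Obtain $\omega^0_{jt}$ by applying Lemma 10 to the firm requests $(A_{j,(t,0)})_{t\in[k]}$. For a part $\alpha$ of cluster $s$, set
$$a_{j\alpha\beta}=\begin{cases}\omega_{js}A_{j\alpha}x_{j\beta}&\text{if }\beta\text{ is loose},\\ \omega^0_{js}A_{j\alpha}x_{j\beta}&\text{if }\alpha\text{ and }\beta\text{ are firm},\\0&\text{otherwise}.\end{cases}$$
The conditions (9) follow as before. Only firm parts take from firm parts, so Lemma 11 shows that each firm part receives exactly $L_{tg}$ in color $g$. It also shows that each loose part receives at most $U_{tg}-L_{tg}$. Thus $Y$ obeys all quotas.

Fix a client $j$, and let $r=\sum_tx_{j,(t,0)}\in[0,1]$. The expected amount of $j$ that is taken is
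$$\sum_\alpha\mathbf E[a_{j\alpha}]=(1-r)\Big(1-\frac1e\Big)+r(1-e^{-r})=1-\frac{1-r}e-re^{-r}\ge\frac12.$$
To verify the last step, note that $re^{-r}$ is concave on $[0,1]$. Its tangent at $r=0.43$ gives $re^{-r}\le0.121+0.371r$. Since $1/e<0.371$, the two subtracted terms sum to at most $0.492$.

Using $a_{j\alpha}\le A_{j\alpha}$ and $P_{j\alpha}\ge\pi_j$, we get
$$\begin{aligned}\sum_\alpha\mathbf E\big[a_{j\alpha}(P_{j\alpha}-3\kappa\pi_j)\big]&=\sum_\alpha\mathbf E\big[a_{j\alpha}(P_{j\alpha}-\pi_j)\big]-(3\kappa-1)\pi_j\sum_\alpha\mathbf E[a_{j\alpha}]\\&\le V_j-\pi_j-\frac{3\kappa-1}2\pi_j.\end{aligned}$$
The term of client $j$ in (10) is therefore at most
$$(4\kappa+1)V_j+\frac{\kappa-1}2\pi_j\le\frac{9\kappa+1}2V_j.$$
Lemma 9 applies with $\rho=(9\kappa+1)/4$.

▶ **Theorem 14.** *For clustering with lower and upper quotas $L_{tg},U_{tg}$ on any number of disjoint colors, there is a randomized algorithm running in $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$ time with the following guarantee. On a feasible instance, with constant probability, it returns a feasible $(5/2+\epsilon)$-approximation for $k$-median, or a feasible $(7+\epsilon)$-approximation for $k$-means.*

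### 3.3 Exactly fair clustering

Let $n_g$ be $|\mathcal D^g|$ divided by the greatest common divisor of the color class sizes. An assignment $B$ is exactly fair if and only if there are integers $u_t\ge0$ with $B_t(\mathcal D^g)=n_gu_t$ for all $t$ and $g$. Guessing these integers exactly would take $n^{\Theta(k)}$ time. We guess them approximately and let a random baseline supply exact values.

For each $t$, guess a number $\hat u_t$, either zero or a power of $1+\epsilon$, such that the optimal solution has
$$\hat u_t\le u_t\le(1+\epsilon)\hat u_t.$$
There are $O(\epsilon^{-1}\log n)^k$ guesses, and we run Algorithm 2 for each. Let $\mathcal A$ consist of the exactly fair assignments whose integers $u_t$ lie in these ranges, and let
$$\mathcal P_t=\{v\in[0,1]^{\mathcal D}:v(\mathcal D^g)\le(1+\epsilon)n_g\hat u_t\text{ for all }g\}.$$

For fixed integers $u_t$, the fractional assignments with the prescribed counts form an integral flow polytope. Linear optimization over $\mathcal A$ is thus a mixed integer program with only $k$ integer variables. Lenstra's algorithm [21] solves such a program in $2^{\mathrm{poly}(k)}$ times polynomial time, which provides the oracle. A similar use of mixed integer programming for fair assignment appears in [4].

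By (L1), there is a random $B\in\mathcal A$ with expectation $x$. Draw it independently of the facilities and use it as the baseline. Use one part per cluster, take $\omega_{js}$ as in Section 3.1, and set
$$W_{tg}=B_t(\mathcal D^g),\qquad a_{jst}=\frac{\omega_{js}A_{js}B_{jt}}{1+\epsilon}.$$
The first two conditions in (9) hold as before. The third holds because
$$\sum_{j\in\mathcal D^g}a_{js}\le\frac{A_s(\mathcal D^g)}{1+\epsilon}\le n_g\hat u_s\le W_{sg}.$$

Every $\sigma_{tg}$ equals 1. By Lemma 11, $Y$ has exactly the color counts of $B$, so flow integrality gives $Y\in\mathrm{conv}(\mathcal A)$. The calculation leading to (13) now applies with $\gamma=(1-1/e)/(1+\epsilon)$.

▶ **Theorem 15.** *For exactly fair clustering with any number of disjoint colors, there is a randomized algorithm running in $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$ time with the following guarantee. On a feasible instance, with constant probability, it returns an exactly fair $(2+1/e+\epsilon)$-approximation for $k$-median, or an exactly fair $(5+4/e+\epsilon)$-approximation for $k$-means.*
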